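# Cross-Channel Unlabeled Sensing in Noise and Clutter: under LWE, Efficient Recovery Needs Samples Nearly Linear in the Number of Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-channel unlabeled sensing, $M$ signals, each $K$-sparse in a known dictionary, must be recovered after their samples were shuffled across channels at each of $N$ instants. The original uniqueness conditions ask for $N$ of order $MK$, and one may hope that a joint decoder avoids the factor $M$. We show that this factor is a computational barrier. Take a Gaussian dictionary of polynomial size, $M^{\Omega(1)}\le K\le M$, noise of a suitable level $\tilde\Theta(\sqrt K/M)$, and an arbitrarily small constant fraction of uniformly distributed false detections. Exhaustive search then recovers separated unit-norm coefficient vectors from $\tilde O(K^{3/2})$ samples. Yet if learning with errors (LWE) is hard, every polynomial-time decoder needs $\tilde\Omega(M\sqrt K)$ samples merely to correlate with a channel whose coefficients have random signs, even when all supports are known. For block-diagonal Gaussian dictionaries with small blocks, the bound rises to $MK^{1-\gamma}$ for any fixed $\gamma>0$, which is nearly optimal. Without noise or false detections, we prove unconditionally that $MK$ is the threshold, up to logarithms, for efficient statistical query algorithms on independent random subspaces.

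## 1. Introduction

*Unlabeled sensing* asks for a signal in a known subspace when the order of its samples is lost [1], [2]. In its *cross-channel* form, introduced in [3] and motivated by calcium imaging and multi-target tracking, the time of each sample is known but its channel is not. Koka, Tsakiris, Béjar Haro and Muma [4] allowed each channel its own subspace. For $M$ subspaces of dimension $K$ satisfying a rank condition, they proved uniqueness from $2MK$ samples. Their algorithm begins by summing the channels. They left open whether a joint decoder could work with fewer samples when $M$ is large.

Results for a shared subspace give reason for hope. There, $O(K\log M\log\log M)$ generic samples determine all signals, as shown in [5] for $K=2$ and in [6], using lemmas of Hair and Sahai, in general. Lattice reduction even recovers fixed signals from $K+1$ Gaussian samples [7]. However, that method needs essentially exact data, and the noise-tolerant method in [7] uses far more samples. The question that matters in applications is therefore whether a decoder can be efficient, robust, and free of the factor $M$ all at once.

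We give a negative answer under the LWE assumption. Here robustness means tolerating inverse-polynomial noise and a small fraction of false detections, called *clutter*.

Earlier hardness results for unlabeled sensing concern a single unknown permutation. They give worst-case NP-hardness [2] or lower bounds for low-degree tests [8]. The closest in spirit is the statistical query lower bound of [9] for regression with oblivious outliers, where the outliers are placed on an arithmetic progression through the true value. Uniform clutter has no such structure. Our main step shows that it can nevertheless be simulated by progressions whose spacing is random and hidden. We combine this with two known tools: the lossy matrices of [11], and the passage from LWE to Gaussian data developed in [12], [13].

**Main Contributions:** (i) Under LWE, we prove a sample lower bound for all polynomial-time decoders in noise and clutter. It applies to a Gaussian perturbation of any bounded dictionary (Theorem 1). (ii) For Gaussian dictionaries and separated signals, we show that exhaustive search needs far fewer samples when $M\gg K$ (Theorem 2, Corollary 1). For block-diagonal Gaussian dictionaries with small blocks, the lower bound is nearly tight in both $M$ and $K$ (Corollary 2). (iii) In the noiseless, clutter-free model of [4] with independent random subspaces, we show that efficient statistical query algorithms have threshold $MK$ up to logarithms (Theorem 3).

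**Notation:** All signals are real, and vectors and matrices are bold. The columns of $\boldsymbol D$ indexed by $\mathcal I$ form $\boldsymbol D^{\mathcal I}$. Asymptotics refer to $M\to\infty$, and we set $R=\log M$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $R$, and *negligible* means $M^{-\omega(1)}$. The letter $C$ denotes absolute constants. We write $\mathrm{TV}$, $\mathrm{KL}$ and $I$ for total variation, relative entropy and mutual information.

## 2. Cross-Channel Unlabeled Sensing: a lower bound for efficient decoders

Let $\boldsymbol D\in\mathbb R^{N\times p}$ and $\boldsymbol x_m=\boldsymbol D\boldsymbol\beta_m$ for $m=1,\dots,M$. Each $\boldsymbol\beta_m$ is a unit vector supported on a set $\mathcal I_m$ of size $K$. Equal supports give the shared subspace of [3], and general supports give the union of subspaces of [4].

**Definition 1 (Shuffled Signal in Noise and Clutter).** At instant $n$ we observe the unordered list $\mathcal Y_n$. It consists of the $M$ values $x_{mn}+\sigma z_{mn}$ and $L$ false detections. The $z_{mn}$ are standard Gaussian, the false detections are uniform on $[-R,R]$, and all are independent. A *decoder* maps $(\boldsymbol D,\mathcal Y_1,\dots,\mathcal Y_N)$ to vectors $\hat{\boldsymbol\beta}_1,\dots,\hat{\boldsymbol\beta}_M$ in the unit ball. It is *efficient* if it is a randomized circuit of size $M^{O(1)}$, reading polynomially many bits of each number.

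**Definition 2 (LWE Assumption).** For every constant $c>0$ there is a modulus $q=\ell^{O(1)}$ with the following property for all $N=\ell^{O(1)}$. Let $\boldsymbol A\in\mathbb Z_q^{N\times\ell}$, $\boldsymbol b\in\mathbb Z_q^\ell$ and $\boldsymbol u\in[0,1)^N$ be uniform, and let $\boldsymbol e\sim\mathcal N(\boldsymbol0,\alpha^2\boldsymbol I)$ with $\alpha=\ell^{-c}$. Then polynomial-size circuits distinguish $(\boldsymbol A,\ \boldsymbol A\boldsymbol b/q+\boldsymbol e \bmod 1)$ from $(\boldsymbol A,\boldsymbol u)$ only with advantage $\ell^{-\omega(1)}$.

By Regev's reduction [10], the assumption holds unless polynomial-size quantum circuits approximate the length of the shortest vector of *every* lattice within a polynomial factor. Replacing one column at a time shows that, for $K=\ell^{O(1)}$, the matrix

$$\boldsymbol U=\boldsymbol A\boldsymbol B/q+\boldsymbol E \bmod 1 \tag{1}$$

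is likewise indistinguishable from a uniform matrix in $[0,1)^{N\times K}$. Here $\boldsymbol B\in\mathbb Z_q^{\ell\times K}$ is uniform and $\boldsymbol E$ has independent $\mathcal N(0,\alpha^2)$ entries.

**Theorem 1.** *Assume LWE. Let $N,p,L\le M^{O(1)}$, $K\ge M^{\Omega(1)}$, $0<\rho\le1$, and*

$$\frac{\sqrt K\,\log^5M}{\rho L}\le\sigma\le1. \tag{2}$$

*Let $\boldsymbol D=\boldsymbol D_0+\rho\boldsymbol G$, where $\boldsymbol D_0$ is any matrix with entries in $[-1,1]$ and $\boldsymbol G$ has independent standard Gaussian entries. Fix any supports $\mathcal I_m$, known to the decoder, and let the nonzero coefficients be independent and uniform on $\{\pm K^{-1/2}\}$. Then every efficient decoder satisfies, for every $m$,*

$$\mathbb E\max_j\,\langle\hat{\boldsymbol\beta}_j,\boldsymbol\beta_m\rangle\le C\left(\frac{N\log^2M}{\rho L\sqrt K}\right)^{1/2}+o(1).$$

Such a dictionary satisfies the rank conditions of [4] almost surely. The maximum over $j$ allows any renaming of the channels.

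The proof shows that a sample $x$ hidden in clutter can be simulated almost entirely from $x \bmod\delta$, for a random period $\delta$ that the decoder never sees. Under LWE, the dictionary can then be replaced by one for which all these residues together carry little information.

### 2.1 Simulating clutter with a hidden period

Assume the hypotheses of Theorem 1. Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. Put $\delta_0=\rho/(2R\sqrt K)$, let $\delta$ be uniform on $[\delta_0,2\delta_0]$, and define

$$g_\delta(t)=\sum_{j\in\mathbb Z}\varphi(t-j\delta)-\frac1\delta,\qquad h=\varphi-\mathbb E_\delta\, g_\delta .$$

Thus the peak $\varphi$ is an average of periodic functions plus a remainder $h$. The energy of $\varphi$ is of order $1/\sigma$, whereas that of $h$ is bounded independently of $\sigma$.

**Lemma 1.** *We have $\|g_\delta\|_\infty\le\sigma^{-1}$ and $\|g_\delta'\|_\infty\le\sigma^{-2}$. The integral of $g_\delta^2$ over any interval of length $2R$ is at most $6R/(\sigma\delta_0)$. Moreover, $\|h\|_\infty\le2/\sigma$ and $\int_{\mathbb R}h^2\le C/\delta_0$.*

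*Proof.* For a smooth, rapidly decaying $f$, comparing each term with the average over an adjacent interval of length $\delta$ gives

$$\Big|\sum_jf(t-j\delta)-\frac1\delta\int f\Big|\le\int|f'|.$$

Apply this to $\varphi$ and $\varphi'$, using $\int|\varphi'|\le\sigma^{-1}$ and $\int|\varphi''|\le\sigma^{-2}$. This gives the first two bounds, and hence the bound on $\|h\|_\infty$. The integral of $|g_\delta|$ over a period is at most $2$, and at most $3R/\delta_0$ periods cover an interval of length $2R$. This gives the third bound.

For $j\ne0$, the function $\mathbb E_\delta\varphi(\cdot-j\delta)$ is the convolution of $\varphi$ with the uniform density between $j\delta_0$ and $2j\delta_0$. Also $\mathbb E[1/\delta]=(\log2)/\delta_0$. Therefore $h=\varphi*h_0$, where

$$h_0(t)=\frac1{\delta_0}\Big(\log2-\sum_{j\ge1:\ r/2\le j\le r}\frac1j\Big),\qquad r=\frac{|t|}{\delta_0}.$$

The bracket is $O(1/(1+r))$, so $\int h_0^2\le C/\delta_0$. Convolution with $\varphi$ does not increase the $L^2$ norm. ∎

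Let $P_x$ be the law of the vector obtained by putting $x+\sigma z$ and $L$ false detections in random order, with $z$ standard Gaussian.

**Lemma 2.** *There are distributions $Q_{x,\delta}$ and $\bar Q_{x,\delta}$ on $[-R,R]^{L+1}$ such that:*

*i) $Q_{x,\delta}$ can be sampled efficiently and, uniformly in $x$,*
$$\mathrm{TV}(\mathbb E_\delta Q_{x,\delta},P_x)\le\Pr(|x+\sigma z|>R)+M^{-\omega(1)};$$

*ii) $\bar Q_{x,\delta}$ depends on $x$ only through $x\bmod\delta$, and for all $x,x'$,*
$$\mathrm{KL}(Q_{x,\delta}\,\|\,\bar Q_{x',\delta})\le\frac{CR}{L}\Big(\frac1{\delta_0}+\frac{R(x-x')^2}{\sigma^4}\Big).$$

*Proof.* In this proof, densities and expectations refer to the uniform law of $\boldsymbol y\in[-R,R]^{L+1}$. For a bounded function $f$, put

$$S_f(\boldsymbol y)=\frac{2R}{L+1}\sum_{i=1}^{L+1}f(y_i)-\int_{-R}^Rf.$$

This is linear in $f$, has mean zero, and satisfies

$$\mathbb E S_f^2\le\frac{2R}{L+1}\int_{-R}^Rf^2. \tag{3}$$

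Let $\bar S_f$ be $S_f$ clipped to $[-\frac14,\frac14]$. Let $Q[f]$ be the law with density $1+\bar S_f-\mathbb E\bar S_f$, which is at least $\frac12$. To sample it, draw independent uniform $\boldsymbol y,\boldsymbol y'$. Output $\boldsymbol y$ with probability $\frac12(1+\bar S_f(\boldsymbol y)-\bar S_f(\boldsymbol y'))$, and output $\boldsymbol y'$ otherwise. Define

$$Q_{x,\delta}=Q[(g_\delta+h)(\cdot-x)],\qquad \bar Q_{x,\delta}=Q[g_\delta(\cdot-x)].$$

For i), let $f=(g_\delta+h)(\cdot-x)$. Condition (2) gives $L\sigma\delta_0\ge R^4/2$. By Lemma 1, the independent centered summands of $S_f$ are bounded by $CR/(L\sigma)=O(R^{-2})$. By (3), its variance is at most $CR^2/(L\sigma\delta_0)=O(R^{-2})$. Bernstein's inequality gives $\Pr(|S_f|>\frac14)\le 2e^{-\Omega(R^2)}$. By Cauchy–Schwarz, $\mathbb E|S_f-\bar S_f|$ is negligible.

Consequently the density of $\mathbb E_\delta Q_{x,\delta}$ is within negligible $L^1$ distance of

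$$1+\mathbb E_\delta S_f=1+S_{\varphi(\cdot-x)}=\frac1{L+1}\sum_i\Big(2R\,\varphi(y_i-x)+\Pr(|x+\sigma z|>R)\Big).$$

This is exactly the density obtained from $P_x$ by redrawing $x+\sigma z$ uniformly whenever it leaves $[-R,R]$. Part i) follows.

For ii), periodicity is inherited from $g_\delta$. Since $\mathrm{KL}\le\chi^2$, the densities are at least $\frac12$, and clipping is $1$-Lipschitz,

$$\mathrm{KL}(Q[f_1]\,\|\,Q[f_2])\le2\,\mathbb E(\bar S_{f_1}-\bar S_{f_2})^2\le2\,\mathbb E S_{f_1-f_2}^2.$$

Here $|f_1-f_2|\le|h(\cdot-x)|+|x-x'|/\sigma^2$, so (3) and Lemma 1 finish the proof. ∎

### 2.2 Proof of Theorem 1

We may take $m=1$ and $\mathcal I_1=\{1,\dots,K\}$. Let $\ell=\lceil\sqrt K\rceil$. Since $\ell\ge M^{\Omega(1)}$ and $\sigma\ge1/L$, we can choose the constant $c$ in Definition 2 so that $\alpha\le\sigma^2$. Given a decoder, consider the following test on $\boldsymbol U\in[0,1)^{N\times K}$.

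1. Draw $\boldsymbol\beta_1,\dots,\boldsymbol\beta_M$ as in the theorem, and let $\boldsymbol s\in\{\pm1\}^K$ be the signs of $\boldsymbol\beta_1$. Draw independent periods $\delta_1,\dots,\delta_N$ uniformly from $[\delta_0,2\delta_0]$.
2. For $i\le K$, draw $D_{ni}$ from $\mathcal N((\boldsymbol D_0)_{ni},\rho^2)$ conditioned on
$$D_{ni}/(\delta_n\sqrt K)\equiv U_{ni}\pmod1. \tag{4}$$
This is a one-dimensional discrete Gaussian. Draw the other entries of $\boldsymbol D$ without conditioning.
3. Put $x_n=(\boldsymbol D\boldsymbol\beta_1)_n$ and draw $\boldsymbol w_n\sim Q_{x_n,\delta_n}$ independently. Form $\mathcal Y_n$ from the entries of $\boldsymbol w_n$ and noisy samples of channels $2,\dots,M$.
4. Run the decoder, compute $\Theta=\max_j\langle\hat{\boldsymbol\beta}_j,\boldsymbol\beta_1\rangle$, and accept with probability $(1+\Theta)/2$.

All probabilities involved can be computed to any inverse-polynomial accuracy, using a Riemann sum over $\delta$ for $h$. Thus a polynomial-size circuit implements the test up to an error $o(1)$. By LWE, the values of $\mathbb E\Theta$ for uniform $\boldsymbol U$ and for $\boldsymbol U$ as in (1) differ by $o(1)$.

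*Uniform input.* Before conditioning, the left side of (4) is Gaussian with standard deviation at least $R$. Modulo $1$, its $k$th Fourier coefficient has modulus at most $e^{-2\pi^2k^2R^2}$, so it is within negligible total variation of uniform. Conditioning it on an independent uniform residue therefore changes its law negligibly, whatever the value of $\delta_n$.

Hence, up to negligible total variation, $\boldsymbol D$ has the law in the theorem and is independent of the periods and the coefficients. Given $\boldsymbol D$ and the coefficients, the $\boldsymbol w_n$ are then independent with laws $\mathbb E_\delta Q_{x_n,\delta}$. Unconditionally, $x_n+\sigma z$ is sub-Gaussian with variance proxy $3$, so it leaves $[-R,R]$ with negligible probability. By Lemma 2 i), the test reproduces Definition 1 up to negligible total variation. So in this case $\mathbb E\Theta$ equals the quantity in the theorem, up to $o(1)$.

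*Input of the form (1).* Let $\boldsymbol v=\boldsymbol B\boldsymbol s\bmod q$, which takes at most $q^\ell$ values. Multiplying (4) by the integers $s_i$ and summing gives

$$x_n\equiv\delta_n(\boldsymbol A\boldsymbol v)_n/q+\delta_n(\boldsymbol E\boldsymbol s)_n\pmod{\delta_n}. \tag{5}$$

Let $\Xi$ collect $\boldsymbol A,\boldsymbol B,\boldsymbol E,\boldsymbol D$, the periods, and the coefficients and noise of channels $2,\dots,M$. It is independent of $\boldsymbol s$. The decoder's input is a function of $\Xi$ and $\boldsymbol W=(\boldsymbol w_n)_n$. Thus its output $\hat{\boldsymbol\beta}$ satisfies

$$I(\boldsymbol s;\hat{\boldsymbol\beta})\le I(\boldsymbol s;\boldsymbol W\mid\Xi)\le\ell\log q+I(\boldsymbol s;\boldsymbol W\mid\Xi,\boldsymbol v).$$

The last term is at most the expected relative entropy of $\bigotimes_nQ_{x_n,\delta_n}$ with respect to any law determined by $(\Xi,\boldsymbol v)$. We choose $\bigotimes_n\bar Q_{x_n',\delta_n}$ with $x_n'=x_n-\delta_n(\boldsymbol E\boldsymbol s)_n$. By (5) and periodicity, this law is determined by $(\Xi,\boldsymbol v)$. Moreover,

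$$\mathbb E(x_n-x_n')^2\le4\delta_0^2K\alpha^2\le\sigma^4/R^2.$$

Lemma 2 ii) now yields

$$I(\boldsymbol s;\hat{\boldsymbol\beta})\le\ell\log q+\frac{CNR}{L\delta_0}=o(K)+\frac{2CNR^2\sqrt K}{\rho L}. \tag{6}$$

If $\boldsymbol s$ were independent of $\hat{\boldsymbol\beta}$, Hoeffding's lemma would give $\mathbb Ee^{\lambda\Theta}\le Me^{\lambda^2/(2K)}$ for all $\lambda>0$. The Donsker–Varadhan inequality therefore gives, under the actual law,

$$\lambda\,\mathbb E\Theta\le I(\boldsymbol s;\hat{\boldsymbol\beta})+\log M+\lambda^2/(2K).$$

Optimizing over $\lambda$ gives $\mathbb E\Theta\le\big(2(I(\boldsymbol s;\hat{\boldsymbol\beta})+\log M)/K\big)^{1/2}$. Together with (6), this proves the theorem. ∎

### 2.3 The gap in cross-channel unlabeled compressed sensing

We next show that the obstruction is computational, and we bound the cost of efficient recovery from above.

**Theorem 2.** *Let $\boldsymbol D$ have independent standard Gaussian entries, let $M$ be large, $L\le M$, and $0<M\sigma^3\le10^{-4}$. Fix $K$-sparse unit vectors $\boldsymbol\beta_m$ with pairwise distances at least $1$.*

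*i) Suppose $N\ge C(1+M\sigma)\big(K\log(3p/\sigma)+\log M\big)$. Then, with probability at least $1-1/M$, an exhaustive search that does not know the supports recovers every $\boldsymbol\beta_m$ within distance $5\sigma$, up to a renaming of the channels.*

*ii) Suppose the supports are known and disjoint, and let $\boldsymbol y_\Sigma$ contain the sums of the lists $\mathcal Y_n$. Then $N^{-1}(\boldsymbol D^{\mathcal I_m})^\top\boldsymbol y_\Sigma$ estimates the nonzero part of $\boldsymbol\beta_m$ with mean squared error at most $CMK\log^2M/N$.*

*Proof.* For i), let $\mathcal B$ be a $\sigma$-net of the $K$-sparse unit vectors, consisting of unit vectors, with $|\mathcal B|\le(3p/\sigma)^K$. Define

$$\psi(t)=\Big(1-\frac{t^2}{\sigma^2}\Big)e^{-t^2/(2\sigma^2)}=\frac{\sigma^3}{\sqrt{2\pi}}\int\xi^2e^{-\sigma^2\xi^2/2}e^{i\xi t}\,d\xi. \tag{7}$$

For $\boldsymbol b\in\mathcal B$, the scores $Z_n(\boldsymbol b)=\sum_{y\in\mathcal Y_n}\psi(y-(\boldsymbol D\boldsymbol b)_n)$ are independent and identically distributed over $n$. Channel $m$ contributes $\psi(u_m)$, where $u_m\sim\mathcal N(0,r_m^2+\sigma^2)$ and $r_m=\|\boldsymbol\beta_m-\boldsymbol b\|$. By (7),

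$$\mathbb E\psi(u_m)=(2+r_m^2/\sigma^2)^{-3/2}.$$

Call $m$ *far* if $r_m\ge\frac12$. All channels but at most one are far. A far channel contributes mean at most $8\sigma^3$ and second moment $O(\sigma)$.

For two far channels $m,m'$, the triangle $\boldsymbol b,\boldsymbol\beta_m,\boldsymbol\beta_{m'}$ has sides at least $\frac12,\frac12,1$. Its vertices lie on the unit sphere, so its circumradius is at most $1$ and its area is at least $\frac1{16}$. The Gram matrix of $\boldsymbol\beta_m-\boldsymbol b$ and $\boldsymbol\beta_{m'}-\boldsymbol b$ thus has determinant at least $\frac1{64}$ and trace at most $8$. So the covariance of $(u_m,u_{m'})$ has eigenvalues at least $\frac1{512}$, and (7) gives $\mathbb E\psi(u_m)\psi(u_{m'})=O(\sigma^6)$.

Given $\boldsymbol D$, the false detections contribute independent terms with second moment $O(\sigma)$. Since $\psi$ has antiderivative $te^{-t^2/(2\sigma^2)}$, their conditional means are negligible unless $|(\boldsymbol D\boldsymbol b)_n|>R/2$. That event has negligible probability, and $|\psi|\le1$.

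Altogether $\mathbb EZ_n(\boldsymbol b)^2=O(1+M\sigma)$. The mean exceeds $0.19$ if some $r_m\le\sigma$, and it is below $0.01$ if all $r_m>5\sigma$. Split the instants into $O(\log(M|\mathcal B|))$ groups of size $O(1+M\sigma)$ and take the median of the group averages. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-1/M$ this estimates all $|\mathcal B|$ means within $0.05$.

Accept $\boldsymbol b$ if its estimate exceeds $0.1$. Every $\boldsymbol\beta_m$ then has an accepted point within distance $\sigma$, and every accepted point is within $5\sigma$ of some $\boldsymbol\beta_m$. The accepted points form $M$ well-separated clusters, and we output one point from each.

For ii), each entry of $\boldsymbol y_\Sigma$ has variance $\upsilon=M(1+\sigma^2)+LR^2/3$. For $i\in\mathcal I_m$, the product $D_{ni}y_{\Sigma,n}$ has mean $\beta_{mi}$ and variance $\upsilon+\beta_{mi}^2$. The mean squared error is therefore $(K\upsilon+1)/N$. ∎

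**Corollary 1.** *Assume LWE and fix $\varepsilon\in(0,1)$. Let $\boldsymbol D$ be standard Gaussian with $p\le M^{O(1)}$, and let $M^{\Omega(1)}\le K\le M$. Put $L=\lceil\varepsilon M\rceil$ and $\sigma=\sqrt K\log^5M/L$. For the signals of Theorem 1, exhaustive search reaches error $5\sigma$ with probability $1-o(1)$ from $\tilde O(K^{3/2})$ samples. Every efficient decoder has expected correlation $o(1)$ when $N=o(M\sqrt K/\log^2M)$.*

*Proof.* By Hoeffding's inequality, the coefficient vectors have pairwise distances at least $1$ except with probability $M^2e^{-K/8}$. Also $M\sigma^3\to0$. Apply Theorem 2 i), and Theorem 1 with $\boldsymbol D_0=\boldsymbol0$ and $\rho=1$. ∎

Taking $K$ to be a small power of $M$ shows that, under LWE, no efficient decoder for this model has sample complexity $M^{1-\gamma}K^{O(1)}$ for any $\gamma>0$. The dependence on $K$ also becomes nearly tight when the atoms are localized in time.

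**Corollary 2.** *Assume LWE. Let the recording consist of $J\le M^{O(1)}$ independent frames of $N/J$ instants each. Let each frame be an instance of Corollary 1 with sparsity $k$ and known disjoint supports. Thus the dictionary is block diagonal, and each channel lies in a subspace of dimension at most $K=Jk$. Then:*

*i) exhaustive search reaches vanishing error from $\tilde O(K\sqrt k)$ samples;*

*ii) an efficient decoder reaches vanishing mean squared error in each frame from $\tilde O(MK)$ samples;*

*iii) every efficient decoder has expected correlation $o(1)$ in each frame if $N=o\big(MK/(\sqrt k\log^2M)\big)$.*

*Proof.* For i) and ii), apply Theorem 2 to each frame. In i), use $O(\log(JM|\mathcal B|))$ groups so that a union bound over the frames applies. The known supports identify the channels across frames. For iii), a decoder for the recording gives a decoder for any one frame by simulating the others. Corollary 1 then applies with $N/J$ samples. ∎

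For $k=K^\gamma$ with $\gamma$ small, $\tilde O(K^{1+\gamma/2})$ samples therefore determine the signals, while the number needed for efficient recovery lies between $\tilde\Omega(MK^{1-\gamma/2})$ and $\tilde O(MK)$.

## 3. Signals without Noise or Clutter

We now return to the exact model of [4]. Let $\boldsymbol x_m=\boldsymbol E_m\boldsymbol\beta_m$, where the rows of all $\boldsymbol E_m\in\mathbb R^{N\times K}$ and all $\boldsymbol\beta_m$ are independent and uniform on the unit sphere of $\mathbb R^K$. One instant reveals the rows $\boldsymbol a=(\boldsymbol a_1,\dots,\boldsymbol a_M)$ and the unordered list $\mathcal Y$ of the values $t_m=\langle\boldsymbol a_m,\boldsymbol\beta_m\rangle$.

**Definition 3 (Statistical Query Algorithm [14]).** An algorithm with sample parameter $N$ adaptively submits functions $f(\boldsymbol a,\mathcal Y)\in[0,1]$. Let $F$ be the mean of $f$ given $\boldsymbol\beta=(\boldsymbol\beta_m)_m$. An oracle may answer with any number within $\max\{1/N,\sqrt{F(1-F)/N}\}$ of $F$.

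This is the standard model for methods that use the data through averages over $N$ instants, such as moment methods and gradient descent. It does not cover lattice reduction. Our proof follows the strategy of [15], [17], which bounds a query through an orthogonal expansion. The new ingredient is the exact effect of shuffling on that expansion, given in (8).

**Theorem 3.** *Let $r$ be an integer with $2\le r\le\frac12\sqrt{K-1}$, and let $N\le M(K-1)/(32r)$. There is a valid oracle against which every algorithm that makes $T$ queries and outputs vectors in the unit ball has $\mathbb E\langle\hat{\boldsymbol\beta}_m,\boldsymbol\beta_m\rangle\le10Te^{-r}$ for every $m$.*

*Conversely, for any $N\ge2$, an algorithm with $MK$ queries achieves $\|\hat{\boldsymbol\beta}_m-\boldsymbol\beta_m\|^2\le CMK\log^2N/N$ for all $m$, against every valid oracle.*

*Proof.* Let $\mathcal H_i$ be the space of spherical harmonics of degree $i$, and let $d_i\ge\binom{K+i-2}{i}$ be its dimension. Let $P_i$ be the corresponding Gegenbauer polynomial with $P_i(1)=1$. The $t_m$ are independent, identically distributed, and independent of $\boldsymbol a$. The variables $P_i(t_m)$, $i\ge0$, are orthogonal with squared norms $1/d_i$.

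For $\boldsymbol\nu\in\mathbb Z_{\ge0}^M$ and $\chi\in\mathcal H_{\boldsymbol\nu}=\bigotimes_m\mathcal H_{\nu_m}$, the Funk–Hecke formula gives

$$\mathbb E[\chi(\boldsymbol\beta)\mid\boldsymbol a,t_1,\dots,t_M]=\chi(\boldsymbol a)\prod_mP_{\nu_m}(t_m).$$

Forgetting the order of the $t_m$ averages this product over the $n_{\boldsymbol\nu}$ distinct rearrangements of $\boldsymbol\nu$. These products are orthogonal, so

$$\mathbb E[\chi(\boldsymbol\beta)\mid\boldsymbol a,\mathcal Y]=\chi(\boldsymbol a)\Phi_{\boldsymbol\nu}(\mathcal Y),\qquad\mathbb E\Phi_{\boldsymbol\nu}^2=\frac1{n_{\boldsymbol\nu}\prod_md_{\nu_m}}. \tag{8}$$

Let $j=\sum_m\nu_m\ge1$. If $\boldsymbol\nu$ is not constant then $n_{\boldsymbol\nu}\ge M$, and otherwise $j\ge M$. In both cases $n_{\boldsymbol\nu}\ge M/j$. Every monomial of degree $j$ in $K-1$ variables factors into monomials of degrees $\nu_m$, so $\prod_md_{\nu_m}\ge\binom{K+j-2}{j}$. Hence

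$$\mathbb E\Phi_{\boldsymbol\nu}^2\le\kappa_j:=\frac jM\binom{K+j-2}{j}^{-1}\le\frac jM\Big(\frac j{K-1}\Big)^j.$$

The sequence $\kappa_j$ is nonincreasing, since $\kappa_{j+1}/\kappa_j=(j+1)^2/(j(K+j-1))\le1$.

Fix a query $f$. Let $\bar F$ and $V$ be its mean and variance when $\boldsymbol\beta$ is also random, so that $V\le\bar F(1-\bar F)$. Write $F-\bar F=\sum_{j\ge1}F_j$, where $F_j$ has total harmonic degree $j$. As $\chi$ runs through orthonormal bases of the spaces $\mathcal H_{\boldsymbol\nu}$, the functions $\chi(\boldsymbol a)\Phi_{\boldsymbol\nu}(\mathcal Y)$ are orthogonal, and $\mathbb E[F\chi]=\mathbb E[f\,\chi(\boldsymbol a)\Phi_{\boldsymbol\nu}]$. Bessel's inequality gives

$$\sum_{j\ge1}\|F_j\|_2^2/\kappa_j\le V.$$

Beckner's hypercontractive inequality on the sphere [16], which tensorizes, states that $\|\sum_{j\le r}F_j\|_r^2\le\sum_{j\le r}(r-1)^j\|F_j\|_2^2$. Put $\tau^2=Vr/(M(K-1))$. Using $r^2\le(K-1)/4$, we obtain

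$$\Big\|\sum_{j\le r}F_j\Big\|_r^2\le V\max_{j\le r}r^j\kappa_j\le\tau^2\max_{j\ge1}j^24^{1-j}=\tau^2,$$

$$\Big\|\sum_{j>r}F_j\Big\|_2^2\le V\kappa_r\le\tau^2\,r(4r)^{1-r}\le4^{1-r}\tau^2.$$

By Markov's inequality, $\Delta=|F-\bar F|$ is at most $4\tau$ except with probability $3^{-r}+4^{1-r}\le5e^{-r}$. When $\Delta\le4\tau$,

$$\Delta^2\le\frac{\bar F(1-\bar F)}{2N}\le\frac{F(1-F)+\Delta}{2N}\le\frac{\max\{F(1-F),\Delta\}}N,$$

so $\bar F$ is a valid answer.

Let the oracle answer $\bar F$ whenever this is valid, and $F$ otherwise. Fix the algorithm's random choices. The run in which every answer is $\bar F$ does not depend on $\boldsymbol\beta$, so its output has expected correlation zero. The actual run differs from it with probability at most $5Te^{-r}$. This proves the lower bound.

For the converse, $(\sqrt K\,a_{mi})\big(\sqrt{K/M}\sum_{y\in\mathcal Y}y\big)$ has mean $\beta_{mi}/\sqrt M$ and is a product of two sub-Gaussian variables with bounded constants. Clipping it at $\pm C\log N$ changes its mean by $O(1/N)$. After rescaling to $[0,1]$, one query determines $\beta_{mi}$ within $O(\sqrt{M/N}\log N)$. ∎

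For $K$ polynomially related to $M$, choosing $r=\lceil\log^2M\rceil$ shows that the threshold for polynomially many queries is $\tilde\Theta(MK)$.

## 4. Conclusion

In cross-channel unlabeled sensing, the number of samples that determines the signals can be far smaller than the number that permits efficient recovery. Under LWE, with inverse-polynomial noise and a small constant fraction of clutter, no efficient decoder for a Gaussian dictionary can avoid a nearly linear dependence on the number of channels. For block-diagonal Gaussian dictionaries with small blocks, and for statistical query algorithms in the exact model with random subspaces, the efficient threshold is essentially the product $MK$ that appears in [4].

Two questions remain open. For a fully Gaussian dictionary, a factor $\sqrt K$ separates Theorem 1 from the upper bound. Our lattice reduction also needs clutter, so for Gaussian noise alone we have no lower bound against all efficient decoders.

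## References

[1] J. Unnikrishnan, S. Haghighatshoar, M. Vetterli, "Unlabeled sensing with random linear measurements," *IEEE Trans. Inf. Theory*, 2018.

[2] A. Pananjady, M. J. Wainwright, T. A. Courtade, "Linear regression with shuffled data: Statistical and computational limits of permutation recovery," *IEEE Trans. Inf. Theory*, 2018.

[3] T. Koka, M. C. Tsakiris, M. Muma, B. Béjar Haro, "Shuffled multi-channel sparse signal recovery," *Signal Processing*, 2024.

[4] T. Koka, M. C. Tsakiris, B. Béjar Haro, M. Muma, "Cross-channel unlabeled sensing over a union of signal subspaces," *ICASSP*, 2025.

[5] J. Matoušek, A. Přívětivý, P. Škovroň, "How many points can be reconstructed from k projections?" *SIAM J. Discrete Math.*, 2008.

[6] C. G. Lester, R. H. Sørensen, "How many sorted projections determine any n points in k dimensions?" arXiv:2611.06470, 2026.

[7] A. Andoni, D. Hsu, K. Shi, X. Sun, "Correspondence retrieval," *COLT*, 2017.

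[8] Z. Li, "A computational transition for detecting multivariate shuffled linear regression by low-degree polynomials," arXiv:2504.03097, 2025.

[9] I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty, A. Pensia, "Information-computation tradeoffs for noiseless linear regression with oblivious contamination," arXiv:2510.10665, 2025.

[10] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, 2009.

[11] S. Goldwasser, Y. Kalai, C. Peikert, V. Vaikuntanathan, "Robustness of the learning with errors assumption," *Innovations in Computer Science*, 2010.

[12] J. Bruna, O. Regev, M. J. Song, Y. Tang, "Continuous LWE," *STOC*, 2021.

[13] A. Gupte, N. Vafa, V. Vaikuntanathan, "Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures," *FOCS*, 2022.

[14] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao, "Statistical algorithms and a lower bound for detecting planted cliques," *J. ACM*, 2017.

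[15] V. Feldman, W. Perkins, S. Vempala, "On the complexity of random satisfiability problems with planted solutions," *SIAM J. Comput.*, 2018.

[16] W. Beckner, "Sobolev inequalities, the Poisson semigroup, and analysis on the sphere Sⁿ," *Proc. Natl. Acad. Sci. USA*, 1992.

[17] I. Diakonikolas, D. M. Kane, L. Ren, Y. Sun, "SQ lower bounds for non-Gaussian component analysis with weaker assumptions," *NeurIPS*, 2023.
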